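# CUTTING PLANES FOR NONSMOOTH D-MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on a convex body of $\mathbb R^n$ whose bifunction is upper semicontinuous, D-monotone and convex in the second variable, with bounded subgradients on the diagonal. Such problems may have a nonconvex solution set and no Minty solution. We give a deterministic method which approximates, within distance $\delta$, an exact solution of the problem perturbed by a linear term of norm at most $\varepsilon$. Up to logarithmic factors it evaluates $n(1+W/\varepsilon)$ directional subgradients, where $W$ bounds the kink of the bifunction at a dense set of diagonal points. The precision $\delta$, the diameter and the bound on the subgradients enter only through their logarithms. When $W=0$ and projections are available, the running time is polynomial in the dimension and in the number of digits. The method is a descent scheme for a gap function defined on weighted finite sets of points.

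2020 *Mathematics Subject Classification*: 90C33, 90C60, 65K15.

*Key words and phrases*: Equilibrium problems, Gap functions, D-monotonicity, Cutting planes, Complexity.

## 1. Introduction

Variational inequalities, saddle point problems and Nash games share the format (see [5])

$$(EP)\qquad \text{find } \bar x\in C \ \text{ s.t. } \ f(\bar x,y)\ge 0,\qquad \forall y\in C .$$

Here $C\subseteq\mathbb R^n$ is a compact convex set with nonempty interior and diameter at most $R$. We write $f\in\mathcal B$ if $f:C\times\mathbb R^n\to\mathbb R$ satisfies the following conditions:

(a) $f(x,\cdot)$ is convex and $f(x,x)=0$ for all $x\in C$;

(b) $f$ is upper semicontinuous on $C\times C$;

(c) $\|a\|\le L$ for all $x\in C$ and $a\in A(x)$, where $A(x)$ is the subdifferential of $f(x,\cdot)$ at $x$.

The solutions of (EP) are the zeros of the gap function $\varphi(x)=-\min_{y\in C}f(x,y)$.

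We denote by $D_yf(x,y;u)$ the directional derivative of $f(x,\cdot)$ at $y$ along $u$, and we put

$$D_xf(x,y;u)=\limsup_{t\to0^+}\frac{f(x+tu,y)-f(x,y)}{t}.$$

Following Castellani and Pappalardo [9], who assume that this limit exists, $f$ is called *D-monotone* on $C$ if

$$D_xf(x,y;y-x)\ge D_yf(x,y;x-y),\qquad\forall x,y\in C. \tag{1}$$

Conditions of this kind underlie descent methods for gap functions, both smooth [4, 7, 14] and nonsmooth [6, 9]. The methods of [9] need the strict form of (1), or a stronger concavity-type condition together with an interchange of limits, and they come without a complexity bound.

Bounds which are logarithmic in the accuracy are provided by cutting plane methods. They are known for monotone problems [13, 15] and, more recently, for problems with a Minty solution [2, 18]. They rely on a point that survives every cut, or on the fact that an average of the trial points is an approximate solution. Under (1) both arguments can fail (Example 2.1). Our aim is to obtain a cutting plane method under (1) alone.

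The method has access to $f$ through *directional subgradients*: given $x\in C$ and $u\in\mathbb R^n$, it receives some $a\in A(x)$ with $\langle a,u\rangle=D_yf(x,x;u)$. If $f(x,\cdot)$ is differentiable, this is its gradient. If it is a finite maximum of differentiable convex functions, an active gradient with the largest slope along $u$ will do.

The cost is governed by one parameter. We call $W\in[0,2L]$ a *kink bound* for $f$ if

$$\{z\in C:\ \operatorname{diam}A(z)\le W\}\quad\text{is dense in } C .$$

The number $2L$ is always a kink bound.

**Theorem 1.1.** *Let $f\in\mathcal B$ be D-monotone on $C$, with kink bound $W$. Let $0<\varepsilon\le L$, $0<\delta\le R$ and $\ell=\log_2\frac{2LR}{\varepsilon\delta}$. There is a deterministic method which, given $C,R,L,W,\varepsilon,\delta$, evaluates*

$$O\Big(n\,\ell^2\Big(1+\frac{\ell\,W}{\varepsilon}\Big)\Big) \tag{2}$$

*directional subgradients and returns $\hat x\in C$ with the following property: there exist $\bar x\in C$ and $v\in\mathbb R^n$ such that $\|\hat x-\bar x\|\le\delta$, $\|v\|\le\varepsilon$ and*

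$$f(\bar x,y)+\langle v,y-\bar x\rangle\ge0,\qquad\forall y\in C. \tag{3}$$

*The constant in (2) is absolute. If Euclidean projections onto $C$ are available, the same conclusion is reached with a total number of directional subgradients, projections and real arithmetic operations bounded by $1+W/\varepsilon$ times a polynomial in $n$ and $\ell$.*

No modulus of continuity is involved in this statement. When one is known, the output itself has a small gap, and the modulus affects only the logarithms.

**Corollary 1.1.** *Suppose in addition that $|f(x,y)-f(x',y)|\le H\|x-x'\|^\gamma$ for all $x,x',y\in C$ and some $\gamma\in(0,1]$. If $0<\tau\le\min\{LR,HR^\gamma\}$, then a point $\hat x$ with $\varphi(\hat x)\le\tau$ is found with $O(n\ell^2(1+\ell WR/\tau))$ directional subgradients, where*

$$\ell=\log_2\frac{4LR}{\tau}+\frac1\gamma\log_2\frac{2HR^\gamma}{\tau}.$$

*Proof.* Take $\varepsilon=\tau/(2R)$ and $\delta=(\tau/(2H))^{1/\gamma}$. By (3), $\varphi(\hat x)\le\varphi(\bar x)+H\delta^\gamma\le\varepsilon R+H\delta^\gamma=\tau$. ■

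Thus, for every fixed Hölder exponent, the cost is linear in $n$ and in $1/\tau$ up to logarithms. It is polynomial in $\log(1/\tau)$ when $W=0$. This is the case if $f$ is differentiable in $y$. By Rademacher's theorem it is also the case for mixed variational inequalities $\langle F(x),y-x\rangle+g(y)-g(x)$ with $g$ finite and convex, and for Nikaido–Isoda bifunctions of games with locally Lipschitz costs. For small $\tau$ the factor $n$ cannot be avoided, since the class contains convex minimization [16].

Theorem 1.1 also covers variational inequalities with a set-valued operator $A$ such that $-A$ is relaxed one-sided Lipschitz with constant zero in the sense of Donchev [11]. This means that for $x,x'\in C$ and $a\in A(x)$ there is $a'\in A(x')$ with $\langle a'-a,x'-x\rangle\ge0$. Suppose that $A$ is bounded, with closed graph and nonempty convex values, and put $f(x,y)=\max_{a\in A(x)}\langle a,y-x\rangle$. Then $f\in\mathcal B$, and (1) follows from $f(x+t(y-x),y)\ge(1-t)f(x,y)$. The iterations of [3, 17] for inclusions with such operators require a strong form of the one-sided condition and a Lipschitz constant comparable with its modulus.

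Two tools are borrowed. The first is the accuracy certificate of Nemirovski, Onn and Rothblum [15]. Without monotonicity a certificate is only a probability distribution which solves the problem on average, that is, an expected solution in the sense of [19]. The second is the accumulation of quadratic terms with moving centres, which goes back to Borwein and Preiss [8] and was used for complexity estimates by Allen-Zhu [1]. The new ingredient is Theorem 3.2, which uses D-monotonicity to contract a certificate towards a single point.

Section 2 draws two consequences of (1). Section 3 introduces the gap function and its descent step, and Section 4 proves Theorem 1.1.

## 2. D-Monotone Bifunctions on the Diagonal

From now on $f\in\mathcal B$ is D-monotone on $C$ and $W$ is a kink bound. Recall that

$$D_yf(x,x;u)=\max_{a\in A(x)}\langle a,u\rangle .$$

The first result says that this slope does not decrease when $x$ moves along $u$. Its proof uses a penalization argument familiar from viscosity solutions [10].

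**Theorem 2.1.** *Let $x,y\in C$, $t\in(0,1)$ and $x_t=x+t(y-x)$. Then*

$$D_yf(x_t,x_t;y-x)\ge D_yf(x,x;y-x). \tag{4}$$

*Proof.* Put $x_s=x+s(y-x)$ and $k(s,u)=f(x_s,x_u)$ for $s,u\in[0,1]$. The function $k$ is upper semicontinuous, hence bounded above. For $s<u$, apply (1) to the pair $(x_s,x_u)$ and divide by $u-s$. Since $D_yf(x_s,x_u;x-y)\ge-D_yf(x_s,x_u;y-x)$ by convexity, we obtain

$$D_xf(x_s,x_u;y-x)+D_yf(x_s,x_u;y-x)\ge0 . \tag{5}$$

Fix $d\in(0,1-t)$. For $\kappa>0$ let $(s_\kappa,u_\kappa)$ maximize

$$k(s,u)+\kappa s-\frac{(u-s-d)^2}{\kappa}$$

over $[0,t]\times[0,1]$. The maximum is at least $k(0,d)$, so $u_\kappa-s_\kappa\to d$ as $\kappa\to0$. In particular $s_\kappa<u_\kappa<1$ for small $\kappa$.

Suppose that $s_\kappa<t$ for such a $\kappa$. Then each variable can be increased separately. With $q=2(u_\kappa-s_\kappa-d)/\kappa$, maximality gives

$$D_xf(x_{s_\kappa},x_{u_\kappa};y-x)+\kappa+q\le0,\qquad D_yf(x_{s_\kappa},x_{u_\kappa};y-x)-q\le0 .$$

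The sum of these inequalities contradicts (5). Therefore $s_\kappa=t$ and $k(t,u_\kappa)+\kappa t\ge k(0,d)$. Letting $\kappa\to0$ we get $k(t,t+d)\ge k(0,d)$. Since $k(t,t)=k(0,0)=0$, dividing by $d$ and letting $d\to0$ proves (4). ■

The second result shows that the kink bound controls the lack of monotonicity of $A$ everywhere, including the points where $\operatorname{diam}A(x)>W$.

**Theorem 2.2.** *For all $x,x'\in C$, $a\in A(x)$ and $a'\in A(x')$,*

$$\langle a-a',x-x'\rangle\ge-W\|x-x'\|. \tag{6}$$

*Proof.* Let $z$ be an interior point of $C$ with $\operatorname{diam}A(z)\le W$. Such points are dense in $C$. The segments from $x$ and from $x'$ to $z$ can be prolonged beyond $z$ inside $C$. By (4) there are $b,b'\in A(z)$ with

$$\langle a,z-x\rangle\le\langle b,z-x\rangle,\qquad\langle a',z-x'\rangle\le\langle b',z-x'\rangle .$$

Adding these inequalities gives

$$\begin{aligned}\langle a,z-x\rangle+\langle a',z-x'\rangle&\le\langle b-b',z-x\rangle+\langle b',2z-x-x'\rangle\\&\le W\|z-x\|+L\|2z-x-x'\| .\end{aligned}$$

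Letting $z$ tend to $(x+x')/2$ yields (6). ■

When $W=0$ the operator $A$ is therefore monotone. In particular, every smooth $\nabla$-monotone problem in the sense of [4] is equivalent to a monotone variational inequality, whether or not the bifunction itself is monotone. For $W>0$ the situation is different.

**Example 2.1.** Let $C=[-2,2]^2$, $F_1(x)=(2x_1-2,x_2)$, $F_2(x)=(x_1,2x_2-2)$ and

$$f(x,y)=\max\{\langle F_1(x),y-x\rangle,\langle F_2(x),y-x\rangle\}.$$

Since $F_1$ and $F_2$ are monotone, $f$ is D-monotone. The points $(1,0)$ and $(0,1)$ solve (EP). Their midpoint $m$ does not, because $f(m,(1,1))=-1/4$.

Moreover, there is no Minty solution, that is, no $z\in C$ with $f(x,z)\le0$ for all $x\in C$. By Minty's lemma such a point would solve the variational inequalities of both $F_1$ and $F_2$, whose unique solutions are $(1,0)$ and $(0,1)$.

## 3. A Gap Function for Bundles

Since solutions cannot be averaged, we keep all the points of a certificate and penalize their dispersion.

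**Definition 3.1.** A *bundle* is a finite family $B=\{(\lambda_i,x_i,a_i)\}$ with $\lambda_i\ge0$, $\sum_i\lambda_i=1$, $x_i\in C$ and $a_i\in A(x_i)$. Its *mean* and *variance* are

$$m(B)=\sum_i\lambda_ix_i,\qquad V(B)=\sum_i\lambda_i\|x_i-m(B)\|^2 .$$

In this section we fix $\alpha>0$, a stepsize $t\in(0,1/2]$ and a quadratic function $\psi$ with Hessian $\alpha I$. We put $\beta=\alpha/(8t^2)$ and

$$F_B(y)=\sum_i\lambda_i\big[\langle a_i,y-x_i\rangle+\psi(y)-\psi(x_i)\big].$$

The minimizer $y(B)$ of $F_B$ over $C$ is obtained by one projection. The gap function of the bundle is

$$\Phi(B)=-F_B(y(B))+\beta V(B). \tag{7}$$

It may be negative, but it is bounded below and it controls the variance.

**Theorem 3.1.** *Every bundle satisfies*

$$\Phi(B)\ge\frac\beta2V(B)-\frac{2W^2t^2}{\alpha}. \tag{8}$$

*Proof.* Write $m=m(B)$ and $V=V(B)$. From the convexity of $\psi$, inequality (6) and the Cauchy–Schwarz inequality,

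$$\begin{aligned}F_B(y(B))\le F_B(m)&\le\sum_i\lambda_i\langle a_i,m-x_i\rangle=-\frac12\sum_{i,j}\lambda_i\lambda_j\langle a_i-a_j,x_i-x_j\rangle\\&\le\frac W2\sqrt{2V}\le\frac\beta2V+\frac{W^2}{4\beta}.\end{aligned}$$

Since $W^2/(4\beta)=2W^2t^2/\alpha$, the claim follows from (7). ■

To decrease $\Phi$ we need the following known fact on cutting planes [15]. It requires no monotonicity. We include the short argument for its first part.

**Lemma 3.1.** *Let $G,\eta>0$. Suppose that each trial point $y_j\in C$ is answered by a vector $g_j$ with $\|g_j\|\le G$. With at most $J=\lceil3n\ln(2+GR/\eta)\rceil$ adaptively chosen trial points one can find weights $\mu_j\ge0$, $\sum_j\mu_j=1$, such that*

$$\sum_j\mu_j\langle g_j,z-y_j\rangle\ge-\eta,\qquad\forall z\in C. \tag{9}$$

*If projections onto $C$ are available, (9) can also be achieved with a number of trial points, projections and arithmetic operations polynomial in $n$ and $\ln(2+GR/\eta)$.*

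*Proof.* Put $C_1=C$, let $y_j$ be the centre of gravity of $C_j$, and set

$$C_{j+1}=\{z\in C_j:\langle g_j,z-y_j\rangle\le0\}.$$

If some $g_j$ vanishes, stop and give it weight one. Otherwise Grünbaum's inequality [12] gives $\operatorname{vol}C_{j+1}\le(1-1/e)\operatorname{vol}C_j$.

Suppose that some $z\in C$ satisfies $\langle g_j,z-y_j\rangle<-\eta$ for all $j\le J$. Then $\sigma=\eta/(GR)<1$ and $z+\sigma(C-z)\subseteq C_{J+1}$. Hence $\sigma^n\le(1-1/e)^J\le e^{-J/3}$, contrary to the choice of $J$. Thus

$$\min_{z\in C}\max_j\langle g_j,z-y_j\rangle\ge-\eta,$$

and the minimax theorem provides the weights.

For the second part we use the ellipsoid method with certificates of [15]. On a ball $Q$ of radius $R$, and for any vector field of norm at most $2G$, it achieves (9) with $Q$ in place of $C$, at a cost polynomial in $n$ and $\ln(2+GR/\eta)$.

Take $Q\supseteq C$. When this method proposes $w_j\in Q$, use its projection $y_j$ onto $C$ as trial point and return $\tilde g_j=g_j+G\nu_j$. Here $\nu_j=(w_j-y_j)/\|w_j-y_j\|$, with $\nu_j=0$ if $w_j\in C$. For $z\in C$ we have $\langle\nu_j,z-y_j\rangle\le0$, so

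$$\langle\tilde g_j,z-w_j\rangle\le\langle g_j,z-y_j\rangle+(\|g_j\|-G)\|w_j-y_j\|\le\langle g_j,z-y_j\rangle .$$

The weights obtained for $Q$ therefore satisfy (9). ■

A gap function method moves its iterate towards the minimizer of a subproblem. Here each trial point of Lemma 3.1 attracts one point of the bundle, and the displaced points form the next bundle.

**Descent step.** Given $B=\{(\lambda_i,x_i,a_i)\}$ and $\eta>0$, put

$$c=m(B)+t\,(y(B)-m(B)).$$

For $y\in C$ define $x_i^y=x_i+t(y-x_i)$ and

$$s_i(y)=(1-t)\langle a_i,y-x_i\rangle+\psi(y)-\psi(x_i^y)-\beta\|x_i^y-c\|^2 .$$

Apply Lemma 3.1 with $G\ge L+\max_C\|\nabla\psi\|$, answering the trial point $y_j$ as follows.

1. Choose an index $i$ which maximizes $s_i(y_j)$, and put $x_j'=x_i^{y_j}$.
2. Evaluate a directional subgradient $a_j'$ at $x_j'$ along $y_j-x_j'$.
3. Return $g_j=a_j'+\nabla\psi(y_j)$.

The new bundle is $B^+=\{(\mu_j,x_j',a_j')\}$.

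Each trial point costs one directional subgradient. The old bundle is discarded, so the size of $B^+$ does not depend on that of $B$. The cuts are not required to preserve any solution of (EP).

**Theorem 3.2.** *The descent step satisfies*

$$\Phi(B^+)\le(1-t)\Phi(B)+\eta-\frac{\alpha}{16t}\|m(B^+)-m(B)\|^2 . \tag{10}$$

*Proof.* Write $m=m(B)$, $V=V(B)$ and $\hat y=y(B)$, and fix $y\in C$. Since $\psi$ is quadratic,

$$\psi(y)-\psi(x_i^y)=(1-t)\big(\psi(y)-\psi(x_i)\big)+\frac\alpha2t(1-t)\|y-x_i\|^2 .$$

Since $x_i^y-c=(1-t)(x_i-m)+t(y-\hat y)$ and $\sum_i\lambda_i(x_i-m)=0$,

$$\sum_i\lambda_i\|x_i^y-c\|^2=(1-t)^2V+t^2\|y-\hat y\|^2 .$$

Moreover $\sum_i\lambda_i\|y-x_i\|^2\ge\|y-m\|^2$, and the optimality of $\hat y$ gives $F_B(y)\ge F_B(\hat y)+\frac\alpha2\|y-\hat y\|^2$. Using $t\le1/2$ and $\beta t^2=\alpha/8$, we obtain

$$\begin{aligned}\sum_i\lambda_is_i(y)&\ge(1-t)\big(F_B(y)-\beta V\big)+\frac{\alpha t}{4}\|y-m\|^2-\frac\alpha8\|y-\hat y\|^2\\&\ge-(1-t)\Phi(B)+\frac{\alpha t}{4}\|y-m\|^2+\frac\alpha8\|y-\hat y\|^2\\&\ge-(1-t)\Phi(B)+\frac{\alpha t}{8}\|\hat y-m\|^2 .\end{aligned}$$

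The last line uses $\alpha/8\ge\alpha t/4$ and $\|y-m\|^2+\|y-\hat y\|^2\ge\frac12\|\hat y-m\|^2$. As $c-m=t(\hat y-m)$, it follows that

$$\max_is_i(y)\ge S:=-(1-t)\Phi(B)+\frac{\alpha}{8t}\|c-m\|^2,\qquad\forall y\in C. \tag{11}$$

Now let $i$ be the index chosen for $y_j$. We have $y_j-x_j'=(1-t)(y_j-x_i)$, so Theorem 2.1 gives

$$\langle a_j',y_j-x_j'\rangle=(1-t)D_yf(x_j',x_j';y_j-x_i)\ge(1-t)\langle a_i,y_j-x_i\rangle . \tag{12}$$

Consider the convex function

$$q_j(z)=\langle a_j',z-x_j'\rangle+\psi(z)-\psi(x_j')-\beta\|x_j'-c\|^2 .$$

By (11) and (12), $q_j(y_j)\ge S$. Since $\nabla q_j(y_j)=g_j$, convexity and (9) imply

$$\sum_j\mu_jq_j(z)\ge S-\eta,\qquad\forall z\in C.$$

The left-hand side equals $F_{B^+}(z)-\beta V(B^+)-\beta\|m(B^+)-c\|^2$. Taking $z=y(B^+)$ we get

$$\Phi(B^+)\le(1-t)\Phi(B)+\eta-\frac{\alpha}{8t}\|c-m\|^2-\beta\|m(B^+)-c\|^2 .$$

Finally, $\beta\ge\alpha/(8t)$ and $\|c-m\|^2+\|m(B^+)-c\|^2\ge\frac12\|m(B^+)-m\|^2$. This proves (10). ■

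No Lipschitz constant restricts the stepsize in Theorem 3.2. The only reason to take $t$ small is the negative term in (8), which depends on $W$ and not on $L$.

## 4. A Family of Gap Functions and the Solution Method

A large $\alpha$ forces a small variance, but it also distorts the problem. We therefore increase $\alpha$ in stages, centring each new quadratic term at the current mean. The last term of (10) keeps the later means close to these centres.

Let

$$N=\Big\lceil\log_2\frac{144R}{\delta}\Big\rceil,\qquad\theta=\frac{\varepsilon}{144(N+1)} .$$

For $k\ge0$ put

$$r_k=2^{-k}R,\qquad\theta_k=\theta\min\{1,2^{N-k}\},\qquad E_k=\theta_kr_k,$$

$$\alpha_k=\frac{\theta_k}{r_k},\qquad t_k=\frac{\theta_k}{2(\theta_k+W)},\qquad\beta_k=\frac{\alpha_k}{8t_k^2}.$$

**Solution method.** Choose $p_0\in C$ and evaluate some $a_0\in A(p_0)$. Put $B_0=\{(1,p_0,a_0)\}$, $\alpha_{-1}=0$ and $\psi_{-1}=0$. Stage $k=0,1,\dots$ consists of the following operations.

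1. Put $p_k=m(B_k)$ and
$$\psi_k=\psi_{k-1}+\tfrac12(\alpha_k-\alpha_{k-1})\|\cdot-p_k\|^2 .$$
Let $\Phi_k$ be the gap function (7) associated with $\alpha_k$, $t_k$ and $\psi_k$.
2. Starting from $B=B_k$, repeat the descent step with $\eta=t_kE_k/2$ as long as $\Phi_k(B)>E_k$. Call the resulting bundle $B_{k+1}$.

The method executes stages $0,\dots,N-1$ and returns $\hat x=p_N=m(B_N)$. The later stages serve only to define the point $\bar x$ in the analysis.

**Theorem 4.1.** *Stage $0$ ends after at most $1+(2/t_0)\ln(L/\theta)$ descent steps, and stage $k\ge1$ after at most $8/t_k$ steps. For every $k\ge0$,*

$$V(B_{k+1})\le6r_k^2,\qquad\|p_{k+1}-p_k\|\le72\,r_k . \tag{13}$$

*Proof.* Since $Wt_k\le\theta_k/2$, Theorem 3.1 gives, for every bundle,

$$\Phi_k(B)\ge\frac{\beta_k}{2}V(B)-\frac{E_k}{2}. \tag{14}$$

A step of stage $k$ is taken only when $\Phi_k(B)>E_k$. For such a step Theorem 3.2 gives

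$$\Phi_k(B^+)\le\Big(1-\frac{t_k}{2}\Big)\Phi_k(B)-\frac{\alpha_k}{16t_k}\|m(B^+)-m(B)\|^2 . \tag{15}$$

Hence every stage ends. More precisely, if $\Phi_k(B_k)\le ME_k$ with $M\ge1$, then stage $k$ has at most $1+(2/t_k)\ln M$ steps. At its end, (14) implies

$$\beta_kV(B_{k+1})\le3E_k . \tag{16}$$

As $\beta_k\ge\alpha_k/2$ and $E_k/\alpha_k=r_k^2$, the first inequality in (13) follows.

For stage $0$ we have $\Phi_0(B_0)\le LR=(L/\theta)E_0$ and $\|p_1-p_0\|\le R=r_0$. This proves the remaining claims for $k=0$.

We next bound the gap function at the beginning of the other stages. The term added to $\psi_k$ is nonnegative and centred at $m(B_{k+1})$. Therefore

$$\Phi_{k+1}(B_{k+1})\le\Phi_k(B_{k+1})+\Big(\frac{\alpha_{k+1}-\alpha_k}{2}+\beta_{k+1}-\beta_k\Big)V(B_{k+1}).$$

If $k<N$, then $\alpha_{k+1}=2\alpha_k$ and $t_{k+1}=t_k$, so the coefficient of the variance is $\alpha_k/2+\beta_k\le2\beta_k$. If $k\ge N$, then $\alpha_{k+1}=\alpha_k$ and $t_{k+1}\ge t_k/2$, so the coefficient is at most $3\beta_k$. In both cases (16) and $E_k\le4E_{k+1}$ give

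$$\Phi_{k+1}(B_{k+1})\le10E_k\le40E_{k+1}.$$

Consequently stage $k\ge1$ has at most $1+(2/t_k)\ln40\le8/t_k$ steps.

Let $d_1,\dots,d_K$ be the displacements of the mean during such a stage. Summing (15) and using (14),

$$\frac{\alpha_k}{16t_k}\sum_{i=1}^K\|d_i\|^2\le\Phi_k(B_k)-\Phi_k(B_{k+1})\le\frac{81}{2}E_k .$$

By the Cauchy–Schwarz inequality,

$$\|p_{k+1}-p_k\|^2\le K\sum_{i=1}^K\|d_i\|^2\le\frac{8}{t_k}\cdot\frac{16t_k}{\alpha_k}\cdot\frac{81}{2}E_k=(72\,r_k)^2 .$$

This completes the proof. ■

The bundles thus collapse to a point, and upper semicontinuity is enough to identify it.

**Theorem 4.2.** *The sequence $\{p_k\}$ converges to some $\bar x\in C$ with $\|p_N-\bar x\|\le\delta$. The vector $v=\nabla\psi_N(\bar x)$ satisfies $\|v\|\le\varepsilon$ and (3).*

*Proof.* By (13) the sequence converges and $\|p_k-\bar x\|\le144r_k$ for all $k$. In particular $\|p_N-\bar x\|\le\delta$. Moreover,

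$$\|v\|\le\sum_{k=0}^N(\alpha_k-\alpha_{k-1})\|\bar x-p_k\|\le144\sum_{k=0}^N\alpha_kr_k=144(N+1)\theta=\varepsilon .$$

Fix $y\in C$ and put $g(x)=f(x,y)+\psi_N(y)-\psi_N(x)$. Let $k\ge N$, so that $\psi_k=\psi_N$, and write $B_{k+1}=\{(\lambda_i,x_i,a_i)\}$. Since $f(x_i,y)\ge\langle a_i,y-x_i\rangle$, the stopping rule of stage $k$ gives

$$\sum_i\lambda_ig(x_i)\ge F_{B_{k+1}}(y)\ge-\Phi_k(B_{k+1})\ge-E_k .$$

The function $g$ is upper semicontinuous and bounded above on $C$. Hence for every $\sigma>0$ there is $M>0$ such that $g(x)\le g(\bar x)+\sigma+M\|x-\bar x\|^2$ on $C$. It follows that

$$-E_k\le g(\bar x)+\sigma+M\big(V(B_{k+1})+\|p_{k+1}-\bar x\|^2\big).$$

Letting $k\to\infty$ and then $\sigma\to0$, we obtain

$$f(\bar x,y)+\psi_N(y)-\psi_N(\bar x)\ge0,\qquad\forall y\in C .$$

Apply this inequality at $\bar x+s(y-\bar x)$ with $s\in(0,1]$. By the convexity of $f(\bar x,\cdot)$,

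$$s f(\bar x,y)+\psi_N(\bar x+s(y-\bar x))-\psi_N(\bar x)\ge0 .$$

Dividing by $s$ and letting $s\to0$ gives (3). ■

*Proof of Theorem 1.1.* In view of Theorem 4.2, only the cost remains to be estimated. Both $N$ and $\ln(L/\theta)$ are $O(\ell)$. All the executed stages use the stepsize $t_0$, and

$$\frac1{t_0}=2+\frac{288(N+1)W}{\varepsilon}=O\Big(1+\frac{\ell W}{\varepsilon}\Big).$$

By Theorem 4.1 the total number of descent steps is $O(\ell/t_0)$.

In stage $k<N$ we have $\|\nabla\psi_k\|\le\alpha_kR=2^k\theta$ on $C$. Hence Lemma 3.1 applies with $G=L+2^k\theta$, and

$$\frac{GR}{\eta}=\frac{2^{k+1}}{t_0}\Big(\frac L\theta+2^k\Big).$$

Since $W\le2L$, the logarithm of this number is $O(\ell)$. Each descent step therefore needs $O(n\ell)$ directional subgradients, which proves (2).

If the second part of Lemma 3.1 is used instead, all bundles have size polynomial in $n$ and $\ell$. The computation of $y(B)$ takes one projection, and those of $\Phi_k(B)$ and of the numbers $s_i(y_j)$ take polynomially many operations. This proves the last assertion. ■

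D-monotonicity entered the proofs only through (4). This inequality is preserved by sums, and it holds for bifunctions that are monotone in the classical sense, since for them $A$ is monotone. Theorem 1.1 therefore remains valid for the sum of a D-monotone and a monotone bifunction of $\mathcal B$, with $L$ and $W$ referring to the sum. When $W=0$, the inequality $\langle a_j',y_j-x_j'\rangle\ge(1-t)\langle a_i,y_j-x_i\rangle$ in (12) follows from (6) for every $a_j'\in A(x_j')$, so arbitrary subgradients can be used.

For fixed $W>0$ the bound (2) is nearly linear in $1/\varepsilon$, and we have not proved that this dependence is necessary. Whether every D-monotone problem in $\mathcal B$ can be solved at a cost polynomial in $n$ and $\ell$ alone is left open.
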